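# THE APPROXIMATE MEAN VALUE INEQUALITY BY MINIMIZATION ON PARALLEL SEGMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel, Corvellec and Lassonde proved an Approximate Mean Value Inequality for lower semicontinuous functions, valid for every subdifferential $\partial$ satisfying their three axioms, on every Banach space with a $\partial$-smooth renorm. We give a short self-contained proof of this theorem in its full generality. The function is minimized on each translate of the given segment, and only the translation variable is perturbed. As a result, the subgradients of the perturbation need neither be computed nor estimated. The argument also shows that one of the two conditions defining a $\partial$-smooth norm follows from the other.

*2020 Mathematics Subject Classification.* Primary 49J52; Secondary 46G05.

*Key words and phrases.* Subdifferential, mean value theorem, smooth norm, inf-convolution.

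## 1. INTRODUCTION

Let $f$ be a lower semicontinuous function on a Banach space. Such a function may have no subgradient at any point of a segment $[a,b]$. Zagrodny [10] showed that its increment is nevertheless controlled by Clarke-Rockafellar subgradients at nearby points. Aussel, Corvellec and Lassonde [1, Theorem 4.2] extended this to an axiomatic class of subdifferentials $\partial$, on spaces with an equivalent $\partial$-smooth norm, and deduced criteria for Lipschitz behavior, monotonicity and convexity.

Their proof tilts $f$ by a linear form, adds a large multiple of the squared distance to $[a,b]$, and applies the variational principle of Borwein and Preiss [2] with matched parameters. This gives a relation between three subgradients, two of which must then be controlled. For that they compute the subdifferential of an infinite series [1, Proposition 2.3], derive a bound in the dual norm [1, Theorem 3.1], and study the subgradients of the distance function through nearest points [1, Theorem 4.1].

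Short arguments are available when a stronger sum rule is assumed: see Jules-Lassonde [8] and, for the multidirectional inequality, Hamamdjiev *et al.* [5]. The first requires an exact rule for all convex Lipschitz perturbations, which fails for the Fréchet subdifferential. The second takes a fuzzy sum rule as an axiom, and in the setting of [1] that rule would have to be proved first.

Our aim is a simpler proof under the axioms of [1] alone. We reverse the order of the two operations: first minimize $f$, suitably tilted, on each translate of the segment, and only then perturb, in order to select a translate. The perturbation is constant on each of these segments, so it contributes no error in the direction $b-a$. Both conclusions of the theorem follow by substitution in a single inequality. The series formula, the dual norm bound, the analysis of the distance function and the matching of parameters all disappear, and no fuzzy calculus replaces them. The Borwein-Preiss construction remains, in a form short enough to be proved here in full.

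Obtaining subgradients from a value function is a familiar device; see Clarke *et al.* [4, Chapter 3]. The closest earlier work we know is that of Jules and Lassonde. They used a property of subdifferentials of inf-convolutions to pass from dense subdifferentiability to separation properties [6], and to estimate directional derivatives by elementary subdifferentials [7] (see the account in [8, §2]). That property is not among the axioms of [1]. What we add is that it can be dispensed with: one may convolve the convex perturbation instead, and the axioms themselves force the result to be $\partial$-differentiable.

Section 2 recalls the setting, Section 3 constructs the perturbations, and Section 4 proves the inequality.

## 2. NOTATIONS AND DEFINITIONS

Let $X$ be a real Banach space with dual $X^*$. Lower semicontinuous functions take values in $\mathbb R\cup\{+\infty\}$, and $\operatorname{dom}f$ is the set where $f$ is finite. The notation $x_n\to_f c$ means $x_n\to c$ and $f(x_n)\to f(c)$. The next two definitions come from [1].

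**Definition 2.1.** A *subdifferential* $\partial$ assigns a set $\partial f(x)\subset X^*$ to each lower semicontinuous $f$ and each $x\in X$, subject to three rules:

- (P1) if $f$ is convex, $\partial f(x)$ is the subdifferential of convex analysis;
- (P2) if $f$ has a finite local minimum at $x$, then $0\in\partial f(x)$;
- (P3) if $g:X\to\mathbb R$ is convex, continuous and $\partial$-differentiable at $x$, then $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$.

Here $g$ is called *$\partial$-differentiable at $x$* if $\partial g(x)\neq\emptyset$ and $\partial(-g)(x)\ne\emptyset$. For convex continuous $g$, the first condition is automatic by (P1).

**Definition 2.2.** A norm is *$\partial$-smooth* if the following functions are $\partial$-differentiable everywhere:

- (i) the squared distance to any closed segment;
- (ii) any $\Delta=\sum_k\mu_k\|\cdot-v_k\|^2$ with $\mu_k\ge0$, $\sum_k\mu_k=1$ and $(v_k)$ convergent.

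From now on, $\partial$ is a subdifferential and $\|\cdot\|$ is an equivalent $\partial$-smooth norm on $X$. Only condition (ii) will be used.

Let $\mathcal Q$ be the set of functions $m\Delta$, with $m$ a positive integer and $\Delta$ as in (ii). These functions are nonnegative, convex and continuous, and their translates belong to $\mathcal Q$. Applying (P2) once and (P3) $m$ times gives, for lower semicontinuous $h$ and $\varphi\in\mathcal Q$,

$$
h+\varphi\ \text{ has a finite local minimum at }x\quad\Longrightarrow\quad\partial h(x)\ne\emptyset. \tag{1}
$$

*Remark 2.2.1.* Condition (ii) implies condition (i). Indeed, let $d$ be the distance to a segment and let $p$ be a point of the segment nearest to $x$. Then $-d^2+\|\cdot-p\|^2$ has a minimum at $x$, so $\partial(-d^2)(x)\neq\emptyset$ by (1).

## 3. EXISTENCE OF PERTURBED MINIMA

The following form of the Borwein-Preiss principle involves no subdifferential.

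**Theorem 3.1** (Perturbed minimum). *Let $V$ be lower semicontinuous on $X$ and let $c\in\operatorname{dom}V$. There exist $\varphi_n\in\mathcal Q$ and local minimum points $z_n$ of $V+\varphi_n$ such that*

$$z_n\to c,\qquad V(z_n)\le V(c),\qquad \varphi_n(c)\to0 .$$

*Proof.* The function $\max\{V,V(c)-1\}$ agrees with $V$ near $c$. Since finitely many terms can be discarded, we may assume $V\ge V(c)-1$.

Fix $n\geq1$, and start from $v_0:=c$ and $F_0:=V+n\|\cdot-c\|^2$. Given $v_k$ and $F_k$, let $C_k:=\{x\mid F_k(x)\le F_k(v_k)\}$. Choose $v_{k+1}\in C_k$ with $F_k(v_{k+1})\le\inf_XF_k+4^{-k}$, and set

$$F_{k+1}:=F_k+2^{-k}\|\cdot-v_{k+1}\|^2 .$$

Every $x\in C_{k+1}$ satisfies

$$
F_k(x)+2^{-k}\|x-v_{k+1}\|^2\le F_k(v_{k+1})\le\inf_XF_k+4^{-k}, \tag{2}
$$

so $x\in C_k$ and $\|x-v_{k+1}\|^2\le2^{-k}$. By completeness, the closed sets $C_k$ decrease to a single point $z_n=\lim_k v_k$.

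The functions $F_k$ increase to $V+\varphi_n$, where

$$\varphi_n:=n\|\cdot-c\|^2+\sum_{k\ge0}2^{-k}\|\cdot-v_{k+1}\|^2 .$$

The weights add up to $n+2$, so $\varphi_n\in\mathcal Q$. By (2), $F_k(z_n)\le\inf_X(V+\varphi_n)+4^{-k}$ for all $k$, so $z_n$ minimizes $V+\varphi_n$. Finally, $z_n$ and all the $v_k$ lie in $C_0$, where $V\le V(c)$ and $\|\cdot-c\|^2\le1/n$. Hence $V(z_n)\le V(c)$, $z_n\to c$ and $\varphi_n(c)\le2/n$. $\square$

*Remark 3.1.1.* The construction is due to Borwein and Preiss [2]. Its presentation by nested sets follows Li-Shi [9] and Borwein-Zhu [3, Theorem 2.5.2].

## 4. THE APPROXIMATE MEAN VALUE INEQUALITY

Recall that $X$ carries an equivalent $\partial$-smooth norm, and let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. We first show that, at a perturbed minimum over parallel segments, $f$ may be replaced by one of its subgradients.

**Theorem 4.1** (Linearization). *Let $u\in X$ and $\varphi\in\mathcal Q$, let $T$ be a compact interval, and let $\theta:\mathbb R\to\mathbb R$ be convex. Suppose that*

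$$(z,t)\mapsto f(z+tu)+\varphi(z)+\theta(t)$$

*has a finite local minimum on $X\times T$ at $(\bar z,\bar t)$. Then, for some $x^*\in\partial f(\bar z+\bar tu)$, the same point minimizes on $X\times T$ the function*

$$(z,t)\mapsto\langle x^*,z+tu\rangle+\varphi(z)+\theta(t).$$

*Proof.* Change variables to $x=z+tu$, and put $\bar x:=\bar z+\bar tu$ and $\Phi(x,t):=\varphi(x-tu)+\theta(t)$. There is a compact interval $J\subset T$, a neighborhood of $\bar t$ in $T$, such that

$$f(x)+\Phi(x,t)\ge f(\bar x)+\Phi(\bar x,\bar t)\qquad\text{for all $x$ near $\bar x$ and all $t\in J$.}$$

The function $\psi(x):=\min_{t\in J}\Phi(x,t)$ is convex and continuous, because $\Phi$ is so and $J$ is compact. Taking $x=\bar x$ above gives $\psi(\bar x)=\Phi(\bar x,\bar t)$. Therefore both

$$-\psi+\varphi(\cdot-\bar tu)\qquad\text{and}\qquad f+\psi$$

have a local minimum at $\bar x$. By (1), the first minimum shows that $\psi$ is $\partial$-differentiable at $\bar x$. By (P2) and (P3), the second then gives $x^*\in\partial f(\bar x)$ with $-x^*\in\partial\psi(\bar x)$.

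By (P1), $\bar x$ minimizes $x^*+\psi$. Thus $(\bar x,\bar t)$ minimizes $\langle x^*,x\rangle+\Phi(x,t)$ on $X\times J$, and by convexity on $X\times T$. $\square$

We can now prove the theorem of Aussel, Corvellec and Lassonde.

**Theorem 4.2** (Approximate mean value inequality). *Let $X$ be a Banach space with a $\partial$-smooth renorm and let $f$ be lower semicontinuous on $X$. Given $a\in\operatorname{dom}f$, a point $b\ne a$ and a real number $r\le f(b)$, there exist $c\in[a,b]\setminus\{b\}$, $x_n\to_fc$ and $x_n^*\in\partial f(x_n)$ with*

- (i) $\displaystyle\liminf_{n\to\infty}\,\langle x_n^*,c-x_n\rangle\ge0$;
- (ii) $\displaystyle\liminf_{n\to\infty}\,\langle x_n^*,b-a\rangle\ge r-f(a)$.

*Proof.* Put $u:=b-a$ and $\rho:=r-f(a)$. The lower semicontinuous function $s\mapsto f(a+su)-\rho s$ is finite at $0$ and no larger there than at $1$. It therefore has a finite minimum on $[0,1]$ at some $\tau<1$. With $c:=a+\tau u$, $T:=[-\tau,1-\tau]$ and $\theta(t):=t^2-\rho t$, this reads

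$$
f(c+tu)+\theta(t)\ge f(c)+t^2\qquad(t\in T). \tag{3}
$$

Now minimize on the parallel segments:

$$V(z):=\min_{t\in T}\,\{f(z+tu)+\theta(t)\}.$$

The function $V$ is lower semicontinuous because $T$ is compact, and $V(c)=f(c)$ by (3). Take $\varphi_n$ and $z_n$ from Theorem 3.1, let $t_n\in T$ attain $V(z_n)$, and put $x_n:=z_n+t_nu$. Then

$$
f(x_n)+\theta(t_n)=V(z_n)\le f(c). \tag{4}
$$

By lower semicontinuity, any cluster point $t$ of $(t_n)$ satisfies $f(c+tu)+\theta(t)\le f(c)$, so $t=0$ by (3). Hence $t_n\to0$ and $x_n\to c$. Using (4) and lower semicontinuity once more, we get $x_n\to_fc$.

Since $z_n$ is a local minimum point of $V+\varphi_n$, the pair $(z_n,t_n)$ is a local minimum point of $f(z+tu)+\varphi_n(z)+\theta(t)$ on $X\times T$. Theorem 4.1 gives $x_n^*\in\partial f(x_n)$ such that

$$
\langle x_n^*,z+tu-x_n\rangle\ge\varphi_n(z_n)-\varphi_n(z)+\theta(t_n)-\theta(t)\qquad(z\in X,\ t\in T). \tag{5}
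$$

The choice $(z,t)=(c,0)$ proves (i), since

$$\langle x_n^*,c-x_n\rangle\ge\theta(t_n)-\varphi_n(c)\longrightarrow0 .$$

The choice $z=z_n$ cancels the perturbation and leaves $(t-t_n)\langle x_n^*,u\rangle\ge\theta(t_n)-\theta(t)$. For large $n$ we have $t_n<1-\tau$, so we may divide by $t-t_n>0$ and let $t\downarrow t_n$. This proves (ii), since

$$\langle x_n^*,u\rangle\ge-\theta'(t_n)=\rho-2t_n\longrightarrow\rho .\qquad\square$$

*Remark 4.2.1.* (a) If $c\ne a$, then for large $n$ we may also let $t\uparrow t_n$, which gives $\langle x_n^*,b-a\rangle=\rho-2t_n$. So $\langle x_n^*,b-a\rangle\to r-f(a)$, the refinement noted in [1, Remark 4.3.1].

(b) The directional minimum theorem [1, Theorem 4.1] is obtained in the same way. If $f$ has a finite minimum on $[a,b]$ at $c=a+\tau u$, where $0\le\tau\le1$, then (3) holds with $\rho=0$. Inequality (5) yields (i), together with $\liminf_n\langle x_n^*,tu\rangle\ge0$ for each $t\in T$. Adding the two gives $\liminf_n\langle x_n^*,x-x_n\rangle\ge0$ for every $x\in[a,b]$.

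(c) The choice of $c$ is the classical one from Rolle's theorem, as in [1] and [8, Lemma 3.1]. The term $t^2$ serves only to make this minimum point unique.
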